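# The Logarithmic Term in the Rényi Entropy of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breitner and Skorski expressed the Rényi entropy rate of a finite hidden Markov model by a spectral radius, for integer orders $\alpha>1$. We determine the next term of the expansion, for every real order $\alpha>0$, $\alpha\ne1$. For any model with finitely many states and outputs, the entropy of the first $n$ outputs is
$$\frac{n\log\rho+\kappa\log n}{1-\alpha},$$
with error $O(1)$ if $\alpha>1$ and $o(\log n)$ if $\alpha<1$. No positivity, irreducibility, aperiodicity or stationarity is assumed.

The number $\rho$ is the known exponential growth rate. The coefficient $\kappa$ is the weight of a heaviest chain of irreducible classes. For $\alpha>1$ each step of a chain has weight $1$ or $\alpha$, and a finite test on the second tensor matrix decides which. For $\alpha<1$ the weights lie in $[\alpha,1]$ and are given by a moment threshold. In that range $\kappa$ can be transcendental for rational data, and the error can be unbounded.

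## 1 Introduction

### 1.1 Rényi Entropy of Stochastic Processes

Rényi entropy governs collision probabilities, guessing and randomness extraction. For a source $Z_1,Z_2,\dots$ over a finite alphabet $\mathcal Z$, let $p(w)$ be the probability that the output begins with the word $w$. Then
$$H_\alpha(Z_1^n)=\frac{\log \mathsf{CP}_n}{1-\alpha},\qquad \mathsf{CP}_n=\sum_{|w|=n}p(w)^\alpha ,$$
and the limit of $H_\alpha(Z_1^n)/n$ is the *entropy rate*. The rate is known for Markov chains [RAC01]. For hidden Markov models (HMMs), Breitner and Skorski [BS17] gave a spectral formula at integer orders, with no positivity assumptions.

The rate fixes $\mathsf{CP}_n$ only up to a subexponential factor. For reducible models this factor can be unbounded, and it determines how fast the rate is approached. Non-integer orders and the speed of convergence are both listed as open directions in [BS17]. We find the polynomial order of this factor for all real $\alpha>0$, $\alpha\ne1$.

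### 1.2 Summary of Our Results and Related Works

Table 1 compares the expansions of $H_\alpha(Z_1^n)$ for finite HMMs.

| Source | Orders ($\alpha\ne1$) | Model limitations | Terms | Error |
|---|---|---|---|---|
| [BS17], rate theorem | integer $\alpha>1$ | none | $n$ | $o(n)$ |
| [BS17] with [Rot75] | integer $\alpha>1$ | none | $n,\ \log n$ | $O(1)$ |
| [FL02] | $\alpha>0$ | irreducible | $n$ | $O(1)$ |
| [FK11] | $\alpha>0$ | none | $n$ | $o(n)$ |
| [WLXH22] | real $\alpha$ | primitive, positive emissions | $n$ | $O(n^\varepsilon)$ |
| **Theorem 1** | $\alpha>1$ | none | $n,\ \log n$ | $O(1)$ |
| **Theorem 2** | $0<\alpha<1$ | none | $n,\ \log n$ | $o(\log n)$ |

*Table 1. Expansions of the Rényi entropy.*

The linear term is not new. At real orders it is given by the matrix pressure [FL02, FK11], whose computation is studied in [Mor19], and we do not give a closed form for it. At integer orders the logarithmic term follows by applying Rothblum's index theorem [Rot75] to the finite-length formula of [BS17]. At other orders there is no tensor power to which that theorem could be applied.

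Related polynomial factors occur in several areas. For $2\times2$ triangular stochastic recursions, logarithmic tail corrections with exponents $\alpha$ and $1$ appear in [DZ18, DM21]. These are precursors of our two weights. Graphs on tuples of states determine the degree of ambiguity of automata [WS91] and the growth of products of non-negative integer matrices [JPB08]. Our tight components are analogous to the resonant blocks of switching systems [PJ14]. For the *maximal* norm of products of real matrices, a polynomial growth exponent need not exist [Mor21].

### 1.3 Our Results and Techniques

Let $X_1,X_2,\dots$ be the hidden chain. For each letter $z$ put $A_z(i,j)=p(j|i)\,p(z|j)$. Add a start state $0$, with $A_z(0,j)=\Pr[X_1=j]\,p(z|j)$ and no incoming transitions. Delete the states not reachable from $0$. Let $\mathcal X$ be the resulting set of states and $d=|\mathcal X|$. For $w=z_1\dots z_n$ write
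$$A_w=A_{z_1}\cdots A_{z_n},\qquad A_w(U,V)=\sum_{i\in U,\,j\in V}A_w(i,j).$$
Thus $p(w)=A_w(0,\mathcal X)$.

A *class* is a strongly connected component of the graph of $\sum_zA_z$. Put
$$\rho_c(\alpha)=\lim_{n\to\infty}\Big(\sum_{|w|=n}A_w(c,c)^\alpha\Big)^{1/n},\qquad \rho=\max_c\rho_c(\alpha)>0 .$$
The limit exists by submultiplicativity. A class is *critical* if $\rho_c(\alpha)=\rho$.

A *step* is a pair $(c,c')$ of distinct critical classes such that $c'$ is reachable from $c$, possibly through other classes. A *chain* is a sequence $c_0,\dots,c_k$ of critical classes, $k\ge0$, whose consecutive pairs are steps. Given weights $\omega$ on the steps, put
$$\kappa=\max_{\text{chains}}\ \sum_{t=1}^k\omega(c_{t-1},c_t).\tag{1}$$

#### 1.3.1 Orders above one

A step can be taken at about $n$ different times. If the output reveals the time, these choices produce almost disjoint sets of words, and $\mathsf{CP}_n$ gains a factor $n$. If the output hides the time, their probabilities add up on the same words, and the gain is $n^\alpha$.

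To distinguish the two cases we use
$$T=\sum_z A_z\otimes A_z .$$
This is the order-two restricted tensored matrix of [BS17], with the output coordinate summed out. Write $\operatorname{spr}$ for the spectral radius and $T_K$ for the principal submatrix on $K$.

**Definition 1 (Silent steps).** A strongly connected component $K\subseteq c\times c'$ of the graph of $T$ is *tight* if
$$\operatorname{spr}T_K=\operatorname{spr}T_{c\times c}=\operatorname{spr}T_{c'\times c'}>0 .$$
A step $(c,c')$ is *silent* if, for some class $c^*$, the graph of $T$ has a walk from a tight component in $c^*\times c$ to a tight component in $c^*\times c'$.

**Theorem 1 (Orders above one).** *Consider any finite HMM and any real $\alpha>1$. Give weight $\alpha$ to silent steps and weight $1$ to all other steps. Then*
$$H_\alpha(Z_1^n)=\frac{n\log\rho+\kappa\log n}{1-\alpha}+O(1).$$

**Remark (One matrix for all orders).** The test in Definition 1 does not involve $\alpha$. Once the critical classes are known, the single $d^2\times d^2$ matrix $T$ determines $\kappa$.

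The proof, in Section 3.1, reduces the $\alpha$-th power of a sum over hidden paths to overlaps between *pairs* of paths.

#### 1.3.2 Orders below one

For $\alpha<1$, rare words that reveal the time of a step only partly can dominate. This produces intermediate weights.

For a subset $U$ of a class $c$, let $U\cdot w=\{j\in c:A_w(U,j)>0\}$. A *row support* of $c$ is a non-empty set $\{i\}\cdot w$ with $i\in c$. For a step $(c,c')$, fix any inclusion-maximal row support $S$ of $c$, and put
$$f(w)=A_w(S,c'),\qquad q(w)=A_w(S,c),\qquad D_l(b)=\rho^{-l}\sum_{|w|=l}f(w)^b\,q(w)^{\alpha-b}.\tag{2}$$
Here $b>\alpha$. A term is $0$ if $f(w)=0$, and it is $\infty$ if $f(w)>0=q(w)$.

**Definition 2 (Moment threshold).** A number $b\in(\alpha,1]$ is *admissible* if $\limsup_l D_l(b)^{1/l}\le1$. Let $\beta(c,c')$ be the supremum of the admissible numbers, or $\alpha$ if there are none.

**Theorem 2 (Orders below one).** *Consider any finite HMM and any $0<\alpha<1$. Give each step the weight $\alpha/\beta(c,c')\in[\alpha,1]$. Then*
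$$H_\alpha(Z_1^n)=\frac{n\log\rho+\kappa\log n}{1-\alpha}+o(\log n).$$

Unlike Definition 1, Definition 2 is not a finite test. The proof appears in Section 3.3.

#### 1.3.3 Key lemma: stretching a word

When $b$ is not admissible, Definition 2 supplies suitable rare words only at some lengths, which might be very sparse. Theorem 2 needs them at every scale. The next lemma provides this.

**Lemma 1 (Stretching).** *Let $(A_z)$ be a finite family of non-negative $d\times d$ matrices, and let $f(w)=A_w(U,V)$ and $q(w)=A_w(U',V')$. For each $\varepsilon>0$ there is $r_0$ such that every sufficiently long word $w$ with $f(w),q(w)>0$ has a factorization*
$$w=x_0y_1x_1\cdots y_rx_r,\qquad r\le r_0,\qquad \sum_t|x_t|\le\varepsilon|w|,$$
*for which $w[m]=x_0y_1^mx_1\cdots y_r^mx_r$ satisfies, for all large $m$,*
$$f(w[m])\ge\big(e^{-\varepsilon|w|}f(w)\big)^m,\qquad q(w[m])\le\big(e^{\varepsilon|w|}q(w)\big)^m .$$

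The proof, in Section 3.2, uses Simon's factorization forests. Using them to approximate matrix products on a linear scale is an idea from the work of Colcombet and Daviaud on distance automata [CD16].

### 1.4 Examples and Applications

#### 1.4.1 The heaviest chain depends on the order

Take states $1,2,3,4$ and start at $1$. States $1$ and $3$ emit $0$, and state $2$ emits $1$. State $4$ is absorbing and emits fair bits. States $1,2,3$ have loops of probability $0.9$. The remaining transitions are $1\to2$, $1\to3$, $2\to3$ and $3\to4$.

For $\alpha\ge1.2$ the critical classes are $\{1\},\{2\},\{3\}$, and $\rho=0.9^\alpha$. Only the step from $1$ to $3$ is silent. Hence
$$\mathsf{CP}_n=\Theta\big(n^{\max(2,\alpha)}\,0.9^{\alpha n}\big).$$
The logarithmic coefficient has a corner at $\alpha=2$, where the entropy rate is smooth.

#### 1.4.2 A transcendental coefficient and an unbounded error

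Let $\alpha=1/2$. Take the line $1\to2\to3\to4$ and start at $1$. States $1$ and $3$ emit fair bits and have loops of probability $0.6$. State $2$ emits $0$ and has a loop of probability $\theta\in[0.6,1)$. State $4$ is absorbing and emits $0$. The critical classes are $\{1\}$ and $\{3\}$, and $\rho=\sqrt{1.2}$.

Put $\lambda=\theta/0.3$. Up to constant factors, $f(w)/q(w)$ equals $\sum_I\lambda^{|I|}$. The sum runs over the non-empty intervals of zeros in $w$ that avoid the last position. Also $D_l(b)$ is the mean of $(f/q)^b$ over uniform words of length $l$. Up to constants it therefore lies between $\max_{1\le m<l}(\lambda^b/2)^m$ and $l^2$ times this maximum. So $\beta=1/\log_2\lambda$ and $\kappa=\frac12\log_2\lambda$.

For $\theta=0.9$ we get the transcendental number $\kappa=\frac12\log_23$.

For $\theta=0.6$ we get $\lambda=2$ and $\kappa=\frac12$. By the law of large numbers, the intervals of each fixed length contribute asymptotically $l$ to $\sum_I2^{|I|}$. Hence $f/(lq)\to\infty$ in probability. By Lemma 3(a) below, $\mathsf{CP}_n/(\sqrt n\,\rho^n)\to\infty$. Thus the error in Theorem 2 cannot be replaced by $O(1)$.

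#### 1.4.3 Models without twin classes

Call two distinct classes *twins* if $A_w(c,c)$ and $A_w(c',c')$ agree up to a constant factor, uniformly in $w$. By Lemmas 4(a) and 7, a step between classes that are not twins has weight $1$.

**Corollary 1.** *If no two critical classes are twins, then in both theorems $\kappa$ is the largest number of steps in a chain.*

## 2 Preliminaries

Logarithms have base $2$, and $\|B\|$ is the sum of the entries of a non-negative matrix $B$. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. The constants may depend on the model, on $\alpha$ and on objects fixed in the argument, but not on $n$. The letter $\delta$ denotes small positive constants.

A *path* reading $z_1\dots z_n$ is a sequence of states $i_0,\dots,i_n$. Its weight is $\prod_tA_{z_t}(i_{t-1},i_t)$. A path of positive weight never returns to a class it has left. In particular $(U\cdot w)\cdot w'=U\cdot ww'$.

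A finite family $(B_z)$ of non-negative matrices is *irreducible* if $\sum_zB_z$ is irreducible and non-zero. Its *rate at $s>0$* is $\lim_n(\sum_{|w|=n}\|B_w\|^s)^{1/n}$. We use two published results.

**Gibbs measures** [FL02, Theorem 3.2]. *If an irreducible family has rate $r$ at $s>0$, then there is an ergodic shift-invariant probability measure $\mu$ on $\mathcal Z^{\mathbb N}$ with $\mu[w]\asymp r^{-|w|}\|B_w\|^s$ for all cylinders $[w]$.*

**Factorization forests** [Sim90]. *For each morphism from $\mathcal Z^+$ to a finite semigroup there is $h$ such that every non-empty word is the root of a tree of height at most $h$ of the following kind. The leaves are letters, and each inner node is the concatenation of its two or more children. If a node has more than two children, they all have the same idempotent image.*

The following consequences of the first result are proved in Appendix A.

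**Lemma 2 (Irreducible families).** *Let $(B_z)$ be irreducible with rate $1$ at $s$.*

*(a) We have $\sum_{|w|=n}\|B_w\|^s\asymp1$, and the same holds with any fixed row sum in place of the norm. There is $P\ge1$ such that $\sum_{|w|=n}B_w(i,i)^s\asymp1$ for all $i$ and all multiples $n$ of $P$.*

*(b) If $B_x\neq0$, the words of length $n$ that do not contain $x$ satisfy $\sum\|B_w\|^s\lesssim e^{-\delta n}$.*

*(c) If $(B'_z)$ is another such family, then either $\|B_w\|\asymp\|B'_w\|$ or $\sum_{|w|=n}(\|B_w\|\|B'_w\|)^{s/2}\lesssim e^{-\delta n}$.*

We use one $P$ for the finitely many families that occur. **From now on we divide every $A_z$ by $\rho^{1/\alpha}$, so that $\rho=1$.** This divides $\mathsf{CP}_n$ by $\rho^n$ and does not change the weights.

The *itinerary* $\tau$ of a path is the sequence of the classes of its $n+1$ states. Let $f_\tau(w)$ be the total weight of the paths that read $w$ and have itinerary $\tau$. Let $m(\tau)$ count the non-critical entries of $\tau$. Put
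$$W_n=\sum_{|w|=n}\|A_w\|^\alpha,\qquad \Phi_n(c,c')=\max_{m\le n}\sum_{|w|=m}A_w(c,c')^\alpha .$$

**Lemma 3 (Reductions).** *Let $\alpha>0$.*

*(a) $\mathsf{CP}_n\asymp W_n$.*

*(b) $\sum_wf_\tau(w)^\alpha\lesssim e^{-\delta m(\tau)}$. If $\alpha<1$, then $W_n\lesssim(n+1)^d$.*

*(c) For every chain and all large $n$, $W_n\gtrsim\prod_t\Phi_{n/(2d)}(c_{t-1},c_t)$.*

*(d) For every step and all large $n$, $\Phi_n(c,c')\gtrsim n^{\min(1,\alpha)}$.*

*Proof.* (a) Clearly $\mathsf{CP}_n\le W_n$ and $\mathsf{CP}_{n+1}\lesssim\mathsf{CP}_n$. For each state $i$ choose $y$ with $A_y(0,i)>0$. Then $\sum_{|w|=n}A_w(i,\mathcal X)^\alpha\lesssim\mathsf{CP}_{n+|y|}\lesssim\mathsf{CP}_n$.

(b) Cut $\tau$ into its at most $d$ constant stretches and apply Lemma 2(a) to each. Only $O((n+1)^d)$ itineraries have positive weight. The second claim follows because $t\mapsto t^\alpha$ is subadditive.

(c) For each step choose a length and a pair of end states that attain $\Phi_{n/(2d)}$ up to a constant. Join consecutive steps by fixed words of length less than $d$. Spend the remaining time in the last class, using Lemma 2(a). The sum over these concatenations factorizes.

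(d) Fix a path $\pi$ of positive weight from some $i\in c$ to some $j\in c'$, reading a word $y$. Consider words of length $NP+|y|$. For $0\le t\le N$ put
$$F_t(uyv)=A_u(i,i)\,\mathrm{weight}(\pi)\,A_v(j,j)\qquad\text{when }|u|=tP,\tag{3}$$
and put $F_t=0$ on all other words. Different values of $t$ count paths that leave $c$ at different times. Hence $\sum_tF_t(w)\le A_w(i,j)$. Lemma 2(a) gives $\sum_wF_t(w)^\alpha\asymp1$. Finally,
$$\Big(\sum_tF_t\Big)^\alpha\ge(N+1)^{\min(0,\alpha-1)}\sum_tF_t^\alpha. \qquad∎$$

## 3 Main Results

### 3.1 Proof of Theorem 1

We must show that $W_n\asymp n^\kappa$. For a component $K$ of the graph of $T$, let $\rho_K(s)$ be the rate at $s$ of the family $B_z=(A_z\otimes A_z)_K$. It is zero if $K$ contains no cycle.

**Lemma 4 (Tight components).** *Let $K\subseteq c\times c'$ contain a cycle, and let $s>0$.*

*(a) We have $\rho_K(s/2)^2\le\rho_c(s)\rho_{c'}(s)$. The component $K$ is tight if and only if $\rho_K(s/2)=\rho_c(s)=\rho_{c'}(s)$. In that case $A_w(c,c)\asymp A_w(c',c')$.*

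*(b) No walk joins two distinct tight components of the same set $c\times c'$.*

*Proof.* (a) The inequality follows from $\|B_w\|\le A_w(c,c)A_w(c',c')$ and Cauchy–Schwarz.

Suppose that the three rates coincide for some $s$, and scale them to $1$. Then $\sum_{|w|=n}(A_w(c,c)A_w(c',c'))^{s/2}\gtrsim1$. By Lemma 2(c), $A_w(c,c)\asymp A_w(c',c')$. So the Gibbs measure of $K$ at $s/2$ is absolutely continuous with respect to that of $c$ at $s$. Both are ergodic, hence they are equal. Therefore
$$\|B_w\|\asymp A_w(c,c)^2\asymp A_w(c',c')^2 ,$$
and the three rates coincide for every $s$. At $s=2$ they are the spectral radii in Definition 1.

(b) Suppose there is such a walk. It stays in $c\times c'$. Scale the common spectral radius to $1$. Summing over the time at which the walk is taken, as in (3), gives $\|(T_{c\times c'})^n\|\gtrsim n$ for infinitely many $n$. But this norm equals $\sum_{|w|=n}A_w(c,c)A_w(c',c')$. That sum is bounded, by Cauchy–Schwarz and Lemma 2(a). ∎

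Call $K\subseteq c\times c'$ *good* if it is tight and $c,c'$ are critical. By Lemma 4(a), good components have $\rho_K(\alpha/2)=1$, and all others have $\rho_K(\alpha/2)<1$.

**Lower bound.** By Lemma 3(c,d), it suffices to prove $\Phi_n(c,c')\gtrsim n^\alpha$ for a silent step.

Take a walk as in Definition 1, from $(k,i)$ to $(k',j)$. It gives a word $y$ and two paths reading it, one from $k$ to $k'$ and one from $i$ to $j$. Use the second path in (3). By Lemma 4(a), the class $c^*$ is critical and both components are good.

For $|u|$ a fixed multiple of $P$, Lemma 2(a) gives
$$\sum_u\big(A_u(i,i)A_u(k,k)\big)^{\alpha/2}\gtrsim1,\qquad \sum_u\max\big(A_u(i,i),A_u(k,k)\big)^\alpha\lesssim1 .$$
By Cauchy–Schwarz, $\sum_u\min(A_u(i,i),A_u(k,k))^\alpha\gtrsim1$. The same holds for $j$ and $k'$.

Put $R(w)=A_w(c^*,c^*)$. Since $R(uyv)\gtrsim A_u(k,k)A_v(k',k')$, we obtain $\sum_wF_t(w)R(w)^{\alpha-1}\gtrsim1$ for each $t$. Sum over $t$ and apply Hölder's inequality, using $\sum_wR(w)^\alpha\lesssim1$:
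$$N\lesssim\sum_wA_w(i,j)R(w)^{\alpha-1}\lesssim\Big(\sum_wA_w(i,j)^\alpha\Big)^{1/\alpha}.$$
This proves the lower bound.

**Upper bound.** We use the following variant of the Schur test.

**Lemma 5 (Pairwise overlaps).** *Let $\alpha>1$, and let $f_\tau\ge0$ be finitely many functions with $\sum_wf_\tau(w)^\alpha\le C$. Put $h_{\tau\tau'}=\sum_w(f_\tau f_{\tau'})^{\alpha/2}$. There is $\gamma\in(0,\min(1,2/\alpha)]$, depending only on $\alpha$, such that*
$$\sum_w\Big(\sum_\tau f_\tau\Big)^\alpha\lesssim\sum_\tau\Big(\sum_{\tau'}h_{\tau\tau'}^\gamma\Big)^{\alpha-1}.$$
*The implied constant depends only on $C$ and $\alpha$.*

*Proof.* The left side is $\sum_\tau I_\tau$, where $I_\tau=\sum_wf_\tau(\sum_{\tau'}f_{\tau'})^{\alpha-1}$.

For $\alpha\le2$, Hölder's inequality gives
$$I_\tau\le\Big(\sum_wf_\tau^\alpha\Big)^{2-\alpha}\Big(\sum_{\tau'}\sum_wf_\tau^{\alpha-1}f_{\tau'}\Big)^{\alpha-1}.$$
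It also gives $\sum_wf_\tau^{\alpha-1}f_{\tau'}=\sum_w(f_\tau f_{\tau'})^{\alpha-1}f_{\tau'}^{2-\alpha}\lesssim h_{\tau\tau'}^\gamma$, with $\gamma=2(\alpha-1)/\alpha$.

For $\alpha>2$, put $\gamma=2/(\alpha(\alpha-1))$ and $a_{\tau'}=h_{\tau\tau'}^\gamma$. Indices with $a_{\tau'}=0$ do not contribute to $I_\tau$. By Hölder's inequality, $\sum_wf_\tau f_{\tau'}^{\alpha-1}\lesssim h_{\tau\tau'}^{2/\alpha}=a_{\tau'}^{\alpha-1}$. By Jensen's inequality,
$$I_\tau\le\Big(\sum_{\tau'} a_{\tau'}\Big)^{\alpha-2}\sum_{\tau'}a_{\tau'}^{2-\alpha}\sum_wf_\tau f_{\tau'}^{\alpha-1}\lesssim\Big(\sum_{\tau'} a_{\tau'}\Big)^{\alpha-1}.\qquad∎$$

We apply this to $\|A_w\|=\sum_\tau f_\tau(w)$. Two paths reading the same word form a walk in the graph of $T$. Its *pair itinerary* $\sigma$ records the component occupied at each time. Let $g_\sigma(w)$ be the total product weight of the pairs with pair itinerary $\sigma$. Let $m(\sigma)$ count the entries of $\sigma$ that are not good. As in Lemma 3(b),
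$$\sum_wg_\sigma(w)^{\alpha/2}\lesssim e^{-\delta m(\sigma)} .$$
The product $f_\tau f_{\tau'}$ is the sum of $g_\sigma$ over those $\sigma$ that project to $(\tau,\tau')$. Since $\gamma\le\min(1,2/\alpha)$, the map $g\mapsto(\sum_wg^{\alpha/2})^\gamma$ is subadditive. With a smaller $\delta$ we get
$$W_n\lesssim\sum_\tau\Big(\sum_{\sigma\text{ with first projection }\tau}e^{-\delta m(\sigma)}\Big)^{\alpha-1}.\tag{4}$$

The *route* of $\sigma$ is the list of distinct components it visits. There are finitely many routes. At the cost of a constant, we may restrict (4) to one route that some walk follows. This fixes the list of classes visited by $\tau$.

Suppose that $\tau$ spends time $l$ in a class, and that $a$ good components of the route have this class as their first coordinate. Sum over the ways of dividing this time among the components. The contribution to the inner sum in (4) is a factor $O(n^{a-1})$ if $a\ge1$, and $O(e^{-\delta l/2})$ if $a=0$. In particular, a route with no good component contributes $O(1)$ to (4).

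Otherwise, list the good components of the route in order. By Lemma 4(b), at least one of the two classes changes between consecutive members of the list. Let $k_1$ count the changes of the first class only, $k_2$ those of the second class only, and $k_3$ those of both.

Exactly $1+k_1+k_3$ classes of $\tau$ have $a\ge1$, and their values of $a-1$ add up to $k_2$. The total time is fixed, so the sum over $\tau$ has $k_1+k_3$ free durations. The durations of classes with $a=0$ give convergent geometric sums. The route therefore contributes
$$O\big(n^{k_1+k_3+(\alpha-1)k_2}\big).$$

A change of one class only is a silent step, by Definition 1 and the symmetry of $T$ in its two coordinates. So the first coordinates form a chain of weight at least $k_3+\alpha k_1$. The second coordinates form a chain of weight at least $k_3+\alpha k_2$. Hence
$$k_1+k_3+(\alpha-1)k_2\le k_3+\alpha\max(k_1,k_2)\le\kappa .$$
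This proves Theorem 1. ∎

### 3.2 Proof of Lemma 1

Let $l=|w|$ and let $\eta>0$ be small. Fix $C$ such that, for every word $u$, the positive entries of $A_u$ lie in $[e^{-C|u|},e^{C|u|}]$. The *pattern* of $u$ is the Boolean matrix that marks these entries. Take a factorization tree of $w$, of height at most $h$, for the pattern morphism.

**Choosing a scale.** Put $\theta_0=1/2$ and $\theta_{k+1}=\eta\theta_k/(9d(h+1))$. All nodes together have length at most $(h+1)l$. So for some $k\le(h+1)/\eta$, the nodes with length in $(\theta_{k+1}l,\theta_kl]$ have total length at most $\eta l$.

Call a node *big* if its length exceeds $\theta_kl$. There are at most $M=(h+1)/\theta_k$ big nodes. The root is big, and for large $l$ no leaf is. The non-big children of big nodes therefore partition $w$. We call them *factors*. By the choice of $k$,
$$\text{any }9dM\text{ or fewer factors have total length at most }2\eta l.\tag{5}$$

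A factor whose parent has two children forms a group by itself. Group the other factors into maximal sequences of consecutive siblings, called *runs*. A big node with $j$ big children yields at most $j+2$ groups, so there are at most $3M$ groups. The factors of a run share one idempotent pattern.

**The factorization and the bound on $f$.** Expand $f(w)$ as a sum over the states occupied at the boundaries of the factors. Given such a sequence of states, cut each run as follows. From the current boundary, move to the last boundary of the run that carries the same state. This gives a *loop*, possibly empty. If the run has not ended, cross one factor and repeat. The loops start at distinct states, so each run gives at most $d$ loops and at most $d$ crossed factors.

Record all cut positions and group boundaries, together with the states there. There are $l^{O(dM)}$ possible records. One of them accounts for at least $f(w)/l^{O(dM)}$. Let $y_1,\dots,y_r$ be its non-empty loops, based at states $k_1,\dots,k_r$. Let the $x_t$ be the remaining parts of $w$.

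Then $r\le3dM$, which is bounded in terms of $\eta$. By (5), $\sum_t|x_t|\le2\eta l$. Let $J>0$ be the product of the recorded entries outside the loops. Then $J\le e^{2C\eta l}$, and
$$f(w)\le l^{O(dM)}J\prod_tA_{y_t}(k_t,k_t),\qquad f(w[m])\ge J\prod_tA_{y_t}(k_t,k_t)^m .$$
For large $l$ it follows that $\liminf_m f(w[m])^{1/m}\ge e^{-O(\eta l)}f(w)$.

**The bound on $q$.** Let $y$ be a loop, with first factor $a$ and last factor $a'$. The words $a$, $a'$ and $y$ have the same idempotent pattern $\Pi$.

Consider a sequence of states from $i$ to $j$ that gives a positive term of $A_y^m(i,j)$. Let $k,k'$ be consecutive states in it. Since $\Pi$ is idempotent, its row $i$ dominates its row $k$, and its column $j$ dominates its column $k'$. So, entrywise,
$$A_a(k,\cdot)\le e^{2C|a|}A_a(i,\cdot),\qquad A_{a'}(\cdot,k')\le e^{2C|a'|}A_{a'}(\cdot,j).$$
Hence $A_y(k,k')\le e^{2C(|a|+|a'|)}A_y(i,j)$. If $y$ is a single factor, this follows by applying the two inequalities in turn. Summing over the sequences gives
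$$A_y^m(i,j)\le\big(d\,e^{2C(|a|+|a'|)}A_y(i,j)\big)^m .\tag{6}$$

Now expand $q(w[m])$ over the states at the ends of the words $x_t$. The number of terms does not depend on $m$. A positive term has the form $J'\prod_tA_{y_t}^m(i_t,j_t)$, where $J'\ge e^{-2C\eta l}$ does not depend on $m$. The same states give a term of $q(w)$, so $\prod_tA_{y_t}(i_t,j_t)\le q(w)/J'$. By (5) and (6), for large $l$,
$$\limsup_m q(w[m])^{1/m}\le e^{O(\eta l)}q(w).$$
The constants in $O(\eta l)$ do not depend on $\eta$. Taking $\eta$ small completes the proof. ∎

### 3.3 Proof of Theorem 2

We must show that $W_n=n^{\kappa+o(1)}$. For a step $(c,c')$ we use the notation (2). The maximality of $S$ gives the following property.

> **(R)** For each $i\in c$ there is a word $y$ with $\{i\}\cdot y=S$. For this word, $U\cdot y=S$ for every row support $U$ containing $i$.

Indeed, write $S=\{i_0\}\cdot w$. Let $y$ be a word leading from $i$ to $i_0$, followed by $w$. Then $\{i\}\cdot y$ and $U\cdot y$ are row supports containing $S$, so both equal $S$.

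If $f(w)>0=q(w)$ for some $w$, we can extend $w$ inside $c'$ and obtain $D_l(b)=\infty$ for all $l\ge|w|$. So whenever an admissible number exists, $f(w)>0$ implies $q(w)>0$.

#### Lower bound

**Lemma 6 (Rare words).** *There are constants $\varepsilon_0,C_0>0$ with the following property. Let $E$ be a set of words of length $l\ge1$, and put $\nu_E=\sum_{y\in E}f(y)^\alpha$ and $\mu_E=\sum_{y\in E}q(y)^\alpha$. If $N\ge1$ is an integer with $N\mu_E\le\varepsilon_0$, then $\Phi_{C_0Nl}(c,c')\gtrsim N\nu_E$, uniformly in $E$, $l$ and $N$.*

*Proof.* Put $\lambda(u)=\min_{k\in S}A_u(S,k)$. If $\lambda(u)>0$, then $S\cdot u=S$ by maximality. Fix $i\in S$ and a word $y_*$ with $\{i\}\cdot y_*=S$. Then $\lambda(uy_*)\gtrsim A_u(i,i)$. Lemma 2(a) gives
$$\sum_{|u|=t_k}\lambda(u)^\alpha\gtrsim1,\qquad\text{where } t_k=|y_*|+kPl,\quad1\le k\le N.\tag{7}$$

Say that a word *succeeds at $k$* if its prefix $u$ of length $t_k$ satisfies $S\cdot u=S$ and its next $l$ letters form a word of $E$.

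If $S\cdot u'=S$, then $\lambda(u'yu'')\le A_{u'}(c,c)\,q(y)\,A_{u''}(c,c)$. So the words that succeed at a given $k'<k$ contribute $O(\mu_E)$ to (7). If $\varepsilon_0$ is small, (7) remains true when restricted to words with no success before $k$.

Take such a word $u$ with $\lambda(u)>0$, a word $y\in E$, and any $v$ that brings the total length to $t_N+l$. Choose $j\in c'$ to maximize $A_y(S,j)$. Then
$$f(uyv)\gtrsim\lambda(u)f(y)A_v(j,c').$$
By Lemma 2(a), the $\alpha$-th powers of these values add up to $\gtrsim\nu_E$. Each of these words has its first success at $k$. Different values of $k$ therefore give disjoint sets of words. ∎

By Lemma 3(c), it suffices to prove $\Phi_n(c,c')\ge n^{\alpha/\beta-o(1)}$ for each step. If $\beta=1$, this is Lemma 3(d). If $f(y)>0=q(y)$ for some $y$, then Lemma 6 with $E=\{y\}$ gives $\Phi_n\gtrsim n$.

In the remaining case, fix $b\in(\beta,1]$. There is $\zeta>0$ such that $D_l(b)\ge e^{\zeta l}$ for infinitely many $l$. Choose $\varepsilon$ much smaller than $\zeta$, and then choose such an $l$ large. Apply Lemma 1 to every word of length $l$ with $f>0$.

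The *shape* of a factorization consists of:

- the words $x_t$;
- the lengths of the words $y_t$;
- for each entry of each $A_{y_t}$, whether it is zero, and otherwise the interval $[2^a,2^{a+1})$, $a\in\mathbb Z$, that contains it.

There are at most $|\mathcal Z|^{\varepsilon l}\,l^{O(r_0d^2)}$ shapes. So one shape contributes at least $e^{\zeta l-O(\varepsilon l)}$ to $D_l(b)$.

Fix a word $w$ of this shape. Let $Y_t$ be the set of words with the same length and the same entry data as $y_t$. Put $N_0=\prod_t|Y_t|$. The shape contains at most $N_0$ words, and on them $f$ and $q$ vary by factors of at most $2^r$. Put $f_0=e^{-2\varepsilon l}f(w)$ and $q_0=e^{2\varepsilon l}q(w)$. Then
$$N_0f_0^{\,b}q_0^{\,\alpha-b}\ge e^{\zeta l-O(\varepsilon l)}>1.\tag{8}$$

Form $E_m$ from $w[m]$ by replacing each copy of each $y_t$ by an arbitrary member of $Y_t$. This changes $f$ and $q$ by factors of at most $2^{rm}$. So for large $m$, the set $E_m$ consists of $N_0^m$ words of one length $O(m)$, each with $f\ge f_0^m$ and $q\le q_0^m$.

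Put $\nu_0=N_0f_0^\alpha$ and $\mu_0=N_0q_0^\alpha$. Then $\nu_{E_m}\ge\nu_0^m$ and $\mu_{E_m}\le\mu_0^m$, and (8) reads
$$(\nu_0/\mu_0)^{b/\alpha}>1/\mu_0 .$$
Lemma 3(b) forces $\nu_0\le1$. Since $b>\alpha$, it follows that $\mu_0<1$.

Apply Lemma 6 with $N=\lfloor\varepsilon_0\mu_0^{-m}\rfloor$. For each large $n$ we can choose $m$ so that the resulting length is at most $n$ and $\mu_0^{-m}\asymp n/\log n$. Hence
$$\Phi_n(c,c')\gtrsim(\nu_0/\mu_0)^m\gtrsim(n/\log n)^{\alpha/b}.$$
Letting $b\downarrow\beta$ proves the lower bound.

#### Upper bound

We will compare paths that move from $c$ to $c'$ with paths that stay in $c$. The next lemma provides a word after which the comparison splits into separate factors. Its construction follows the usual one for synchronizing words of automata.

**Lemma 7 (A separating word).** *Suppose that $b$ is admissible for $(c,c')$. Then $c$ and $c'$ are twins. Moreover, there is a word $x$ with $A_x(c,c)>0$ and $A_x(c',c')>0$ such that the following hold, uniformly in $y$ and $m$.*

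*(i) For $i\in c$, the set $\{i\}\cdot x$ is empty or equals $S\cdot y_i$ for some word $y_i$.*

*(ii) $A_{yx}(S,k)\asymp q(yx)$ for all $k\in S\cdot yx$.*

*(iii) If $j_0,j\in c'$ and $A_y(S,j_0)A_x(j_0,j)>0$, then $U=S\cdot yx$ satisfies*
$$\sum_{|v|=m}A_v(j,c')^b\,A_v(U,c)^{\alpha-b}\lesssim1 .$$
*Zero factors are treated as in (2).*

*Proof. Twins.* Fix $y$ and $j\in c'$ with $A_y(S,j)>0$. Put $g(v)=A_v(j,c')$ and $a(v)=A_v(c,c)$. Then $g(v)\lesssim f(yv)$ and $q(yv)\lesssim a(v)$. Hence $\sum_{|v|=m}g^ba^{\alpha-b}\le e^{o(m)}$. With $t=\alpha/(2b-\alpha)\in(0,1)$, Hölder's inequality gives
$$1\lesssim\sum_v g^\alpha\le\Big(\sum_v g^ba^{\alpha-b}\Big)^t\Big(\sum_v(ga)^{\alpha/2}\Big)^{1-t}.$$
The last sum therefore cannot decay exponentially. By Lemma 2(c), the classes are twins.

*Construction of $x$.* Let $\mathcal S$ be the family of non-empty sets $S\cdot w$. Start with the empty word $x$ and go through all pairs $i\in U\in\mathcal S$. Whenever $\{i\}\cdot x\ne\emptyset$, use (R) to extend $x$ so that $\{i\}\cdot x=U\cdot x=S$. At the end $A_x(c,c)>0$, and
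$$\{i\}\cdot x\in\{\emptyset,\ U\cdot x\}\qquad\text{for all }i\in U\in\mathcal S.\tag{9}$$
Each instance of (9) is preserved when $x$ is extended to the right.

Next let words act on pairs $(U,V)$, where $U\subseteq c$ and $V\subseteq c'$. Call a pair with $V\neq\emptyset$ *recurrent* if it can be reached again from each $(U,V)\cdot v$ with $V\cdot v\ne\emptyset$. By finiteness, every pair with $V\neq\emptyset$ leads to a recurrent pair. An image of a recurrent pair is recurrent unless its second set is empty.

Since the classes are twins, $A_x(c',c')>0$. Go through all pairs $(U,\{j_0\})$. Whenever $\{j_0\}\cdot x\ne\emptyset$, extend $x$ so that $(U,\{j_0\})\cdot x$ is recurrent. This keeps $A_x(c',c')$ positive, and hence also $A_x(c,c)$.

*Parts (i) and (ii).* Every $i\in c$ lies in a member of $\mathcal S$, so (9) gives (i). For $i\in S\cdot y$ and $k\in S\cdot yx$, it gives $A_x(i,k)\asymp A_x(i,c)$. Multiply by $A_y(S,i)$ and sum over $i$ to obtain (ii).

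*Part (iii).* Put $V=\{j_0\}\cdot x$. The pair $(U,V)$ is recurrent, and $j\in V$. If $A_v(j,c')>0$, then $f(yxv)>0$, so $q(yxv)>0$ and $A_v(U,c)>0$. Define
$$\ell_m=\sum_{|v|=m,\ U\cdot v=U}A_v(j,j)^b\,A_v(U,c)^{\alpha-b}.$$
For words in these sums we have
$$A_{vv'}(j,j)\ge A_v(j,j)A_{v'}(j,j),\qquad A_{vv'}(U,c)\le A_v(U,c)A_{v'}(U,c).$$
Since $\alpha-b<0$, this gives $\ell_{m+m'}\ge\ell_m\ell_{m'}$. For fixed $y$ we also have $\ell_m\lesssim D_{m+|yx|}(b)\le e^{o(m)}$. Therefore $\ell_m\le1$ for all $m\ge1$.

Now take any $v$ with $A_v(j,c')>0$, and choose $j'\in c'$ to maximize $A_v(j,j')$. Property (R) for the class $c'$ gives a word $v'$ with $\{j'\}\cdot v'=V\cdot vv'\ne\emptyset$. Recurrence gives a word $v''$ with $(U,V)\cdot vv'v''=(U,V)$. Both words can be taken from a fixed finite list. Since $j\in V=\{j'\}\cdot v'v''$,
$$A_{vv'v''}(j,j)\gtrsim A_v(j,c'),\qquad A_{vv'v''}(U,c)\lesssim A_v(U,c).$$
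The map $v\mapsto vv'v''$ is injective on words of length $m$. So the sum in (iii) is at most a constant times a sum of boundedly many terms $\ell_{m'}$. There are only finitely many triples $(U,V,j)$, so the bound is uniform. ∎

For a critical class $c$, let $\kappa(c)$ be the largest weight of a chain ending at $c$. Put
$$G_n(c)=\max_{m\le n}\sum_{|w|=m}A_w(\mathcal X,c)^\alpha .$$
We prove $G_n(c')\le n^{\kappa(c')+o(1)}$ by induction along the reachability order.

The *cost* of a collection of paths, each taken with the word it reads, is $\sum_wF(w)^\alpha$. Here $F(w)$ is the total weight of the members that read $w$. Cost is subadditive because $\alpha<1$. It is also submultiplicative when time is cut at a fixed position.

For each step $(c,c')$ with $\beta>\alpha$, fix an admissible $b$ and a word $x$ from Lemma 7. Let $L=\lceil C_1\log n\rceil$, with $C_1$ so large that $n^{2d+1}e^{-\delta L}\le1$ for all the constants $\delta$ involved. Consider the paths of length $n$ that end in $c'$.

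**Step 1: the last long stay.** Some paths make fewer than $L$ transitions inside each class before $c'$. They reach $c'$ by time $dL$, so their cost is $O(L^d)$.

For any other path, let $c$ be the last class before $c'$ inside which it makes at least $L$ transitions. Let $t$ be its last time in $c$. The path is in $c$ throughout $[t-L,t]$, and in $c'$ from time $\min(n,t+dL)$ on.

Non-critical classes $c$ cost $O(n^{2d+1}e^{-\delta L})=O(1)$ in total. For critical $c$, each value of $t$ costs $O(G_n(c)L^d)$. If $\beta(c,c')=\alpha$, summing over $t$ gives $n^{1+o(1)}G_n(c)$, as required.

Suppose now that $\beta(c,c')>\alpha$. The times $t>n-(d+1)L$ cost $n^{o(1)}G_n(c)$, and we set them aside. We also set aside the paths that fail to read $x$ during $[t-L,t]$, and those that fail to read it during $[t+dL,t+(d+1)L]$. By Lemma 2(b), these cost $O(n^{2d+1}e^{-\delta L})=O(1)$.

**Step 2: comparison with staying in $c$.** Each remaining path reads a word
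$$w=u\,x\,y\,x\,v,\qquad |y|\le(d+2)L .$$
It is in $c$ during the first $x$ and in $c'$ during $xv$. Let $F(w)$ be the total weight of the remaining paths. Then $F(w)$ is at most the sum of
$$Q=A_u(\mathcal X,i)\Big(\sum_{k\in c}A_x(i,k)A_y(k,j_0)\Big)A_x(j_0,j)\,A_v(j,c')$$
over all such factorizations of $w$ and all $i\in c$ and $j_0,j\in c'$.

Suppose that $Q>0$. By Lemma 7(i), $A_x(i,k)\asymp A_{y_i}(S,k)$ for $k\in c$. Put $\hat y=y_iyx$, $U=S\cdot\hat y$ and $R(w)=A_w(\mathcal X,c)$. Using Lemma 7(ii) in the second line, we obtain
$$Q\lesssim A_u(\mathcal X,i)\,f(\hat y)\,A_v(j,c'),$$
$$R(w)\gtrsim A_u(\mathcal X,i)\,A_{\hat yv}(S,c)\gtrsim A_u(\mathcal X,i)\,q(\hat y)\,A_v(U,c).$$
Lemma 7(iii) applies with $y_iy$ in place of $y$. In particular $R(w)>0$, and
$$Q^bR(w)^{\alpha-b}\lesssim A_u(\mathcal X,i)^\alpha\cdot f(\hat y)^bq(\hat y)^{\alpha-b}\cdot A_v(j,c')^bA_v(U,c)^{\alpha-b}.$$

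Fix $|u|$ and $|y|$, and sum in the following order.

- The sum over $v$ is $O(1)$, by Lemma 7(iii).
- The sum over $y$ is at most $D_{|\hat y|}(b)$. This is at most $n^{o(1)}$, because $|\hat y|=O(\log n)$ and $b$ is admissible.
- The sum over $u$ is at most $G_n(c)$.

There are $O(nL)$ choices of lengths, and $F^b\le\sum Q^b$ since $b\le1$. Hence
$$\sum_wF^bR^{\alpha-b}\le n^{1+o(1)}G_n(c).$$
By Hölder's inequality,
$$\sum_wF^\alpha\le\Big(\sum_wF^bR^{\alpha-b}\Big)^{\alpha/b}\Big(\sum_wR^\alpha\Big)^{1-\alpha/b}\le n^{\alpha/b+o(1)}G_n(c).$$
We can take $b$ arbitrarily close to $\beta(c,c')$. Since $\kappa(c)+\alpha/\beta(c,c')\le\kappa(c')$, the induction is complete.

**Step 3: arbitrary endpoints.** Split all paths of length $n$ by their last time $t$ in a critical class $c$. By Lemma 3(b), each pair $(c,t)$ costs
$$O\big(G_n(c)\,(n-t+1)^de^{-\delta(n-t)}\big).$$
The paths that meet no critical class cost $O(1)$. Thus $W_n\le n^{\kappa+o(1)}$, which proves Theorem 2. ∎

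## 4 Conclusion

For every finite HMM and every real order $\alpha>0$, $\alpha\ne1$, the coefficient of $\log n$ in the Rényi entropy exists and is given by the chain formula (1). The remaining error is bounded for $\alpha>1$ and is $o(\log n)$ for $\alpha<1$. We have not settled the following questions.

- For $\alpha<1$, is the next term always a multiple of $\log\log n$?
- Can the thresholds $\beta(c,c')$ be computed to any precision?
- For non-integer $\alpha>1$, does the bounded term converge along residue classes of $n$?

## References

[BS17] J. Breitner, M. Skorski. Analytic formulas for Renyi entropy of hidden Markov models. arXiv:1709.09699.

[CD16] T. Colcombet, L. Daviaud. Approximate comparison of functions computed by distance automata. *Theory Comput. Syst.* 58 (2016).

[DM21] E. Damek, M. Matsui. Tails of bivariate stochastic recurrence equation with triangular matrices. arXiv:2110.04546.

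[DZ18] E. Damek, J. Zienkiewicz. Affine stochastic equation with triangular matrices. arXiv:1806.08985.

[FK11] D.-J. Feng, A. Käenmäki. Equilibrium states of the pressure function for products of matrices. *Discrete Contin. Dyn. Syst.* 30 (2011).

[FL02] D.-J. Feng, K.-S. Lau. The pressure function for products of non-negative matrices. *Math. Res. Lett.* 9 (2002). arXiv:math/0205028.

[JPB08] R. Jungers, V. Protasov, V. Blondel. Efficient algorithms for deciding the type of growth of products of integer matrices. *Linear Algebra Appl.* 428 (2008).

[Mor19] I. D. Morris. Fast approximation of the $p$-radius, matrix pressure or generalised Lyapunov exponent for positive and dominated matrices. arXiv:1905.00749.

[Mor21] I. D. Morris. Marginally unstable discrete-time linear switched systems with highly irregular trajectory growth. arXiv:2111.10225.

[PJ14] V. Protasov, R. Jungers. Resonance and marginal instability of switching systems. arXiv:1411.0497.

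[RAC01] Z. Rached, F. Alajaji, L. L. Campbell. Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Trans. Inform. Theory* 47 (2001).

[Rot75] U. G. Rothblum. Algebraic eigenspaces of nonnegative matrices. *Linear Algebra Appl.* 12 (1975).

[Sim90] I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.* 72 (1990).

[WLXH22] C. Wu, Y. Li, L. Xu, G. Han. Rényi entropy rate of stationary ergodic processes. arXiv:2207.07554.

[WS91] A. Weber, H. Seidl. On the degree of ambiguity of finite automata. *Theoret. Comput. Sci.* 88 (1991).

## Appendix A. Auxiliary Facts on Irreducible Families

We prove Lemma 2. Let $\mu$ be the Gibbs measure of the family, and let $d_0$ be the size of its matrices.

(a) Summing the Gibbs estimate over all words of length $n$ gives the claim about norms. It also gives all the upper bounds.

Let $P_0$ be the period of the graph. Choose $L_0$ so that each state has closed walks of every length that is at least $L_0$ and divisible by $P_0$. Let $P\ge L_0+2d_0$ be a multiple of $P_0$. For a positive multiple $n$ of $P$, put $m=n-L_0-2d_0$.

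Some entry $(j,j')$ satisfies $\sum_{|w|=m}B_w(j,j')^s\gtrsim1$. Prepend a shortest walk from $i$ to $j$, and append a shortest walk from $j'$ to $i$. The length still missing is a multiple of $P_0$ in $[L_0,L_0+2d_0]$. Fill it with a closed walk at $i$. This gives $\sum_{|w|=n}B_w(i,i)^s\gtrsim1$. The case $n=0$ is trivial.

For row sums, round the length up to a multiple of $P$. Then use $B_{uv}(i,i)\lesssim\sum_jB_u(i,j)$, which holds for $|v|<P$.

(b) We have $\mu[x]>0$. By ergodicity, the measure of the sequences whose first $n$ letters avoid $x$ tends to zero. So the sum in (b) tends to zero. It is submultiplicative in $n$, and therefore decays exponentially.

(c) Let $\mu'$ be the Gibbs measure of the second family. If $\mu=\mu'$, the norms are comparable. Otherwise the two ergodic measures are mutually singular. There are then sets $E_n$ of words of length $n$ with $\mu(E_n)\to1$ and $\mu'(E_n)\to0$. Cauchy–Schwarz, applied on $E_n$ and on its complement, gives $\sum_{|w|=n}\sqrt{\mu[w]\mu'[w]}\to0$. So the sum in (c) tends to zero. It is submultiplicative, and therefore decays exponentially. ∎
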